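# Representing gene group interactions by a pairwise network using canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gene network records one number for each pair of genes. Genes, however, interact in groups, and a strong interaction between two groups can leave all marginal and partial correlations between them close to zero. We determine how well a network can represent such interactions. For every covariance matrix on $p$ genes, we compute in polynomial time nonnegative edge weights with the following property. For all splits of the genes at once, the weight of the cut is at most the Gaussian mutual information between the two sides and at least $V^2/(Cp\log^{5/2}p)$, where $V$ is the sum of their squared canonical correlations. This is optimal up to the logarithmic factor, and it requires no sparsity or eigenvalue condition. We also prove a Cheeger inequality for a closed-form network obtained by averaging canonical correlation analyses over random partitions. Finally, approximately independent modules of any number and size can be recovered in polynomial time from a nearly linear number of experiments, and a linear number is necessary.

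## 1. Introduction

Functional modules are commonly inferred from expression data in two stages. A matrix of edge weights is computed, and its communities are then reported as modules. The second stage sees only the weights, so it can succeed only if they describe the dependence between *groups* of genes.

Wang, Jiang, Feldman, Bickel and Huang (2015) explained why the usual weights fall short. Marginal correlations miss linear relations among several genes. Partial correlations depend on a conditional set that is rarely known. They proposed to split the genes at random many times, run sparse canonical correlation analysis (CCA) on each split, and aggregate the results into edge weights. Their theory treats one module among uncorrelated genes, and one example with two modules, with $p$ fixed. This leaves a basic question open. For a general covariance matrix, is there any computable matrix of edge weights whose cuts reflect the canonical correlations across every split?

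Statistical work on grouping variables has mainly assumed exact independence between blocks [Devijver and Gallopin (2018)] or a gap between within-group and between-group canonical correlations [Bühlmann et al. (2013)]. Without such assumptions, the closest results use the submodularity of mutual information. The split of least information can be found exactly [Narasimhan, Jojic and Bilmes (2005)], but it may merely isolate one gene. When information is divided by the size of the split, the general approximation factor is of order $\sqrt{p/\log p}$, and submodularity with function evaluations alone can do no better [Svitkina and Fleischer (2011)].

For graph cuts the factor is $O(\sqrt{\log p})$ [Arora, Rao and Vazirani (2009)]. Chen, Orecchia and Tani (2023) extended this to sums of polymatroidal cut functions, but we know of no such representation for mutual information. Devanur et al. (2013) showed that graph cuts approximate any symmetric submodular function within a factor $p-1$. For a split carrying information of order $p$, this guarantees a cut weight of order only 1.

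In this paper we answer the question above. Our network gives weight at least $p/\log^{5/2}p$, up to a constant, to every split whose squared canonical correlations sum to order $p$. It never gives a split more weight than its mutual information. No constant depends on the condition number, which matters because tight linear relations are exactly what make a covariance matrix ill conditioned.

The two main new tools are a network attached to each ordering of the genes (Proposition 2.2) and an inequality for canonical correlations under recursive splitting (Lemma S2). They are combined with the embedding of Arora, Rao and Vazirani (2009), the round-or-cut use of the ellipsoid method [Carr et al. (2000)], and recursive partitioning as in Kannan, Vempala and Vetta (2004).

Section 2 constructs the networks, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary information at the end.

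## 2. Methods

Let $G=\{1,\ldots,p\}$, with $p\ge3$, be the gene set. Let $X$ be the expression vector, with positive definite covariance $\Sigma$, and put $\Omega=\Sigma^{-1}$. For a symmetric matrix $W$ and $T\subseteq G$, write
$$W(T)=\sum_{i\in T,\ j\notin T}W_{ij},\qquad m(T)=\min(|T|,|T^c|).$$
The letter $C$ denotes absolute constants. Running times count real arithmetic operations, including roots and logarithms. Our randomized algorithms are always correct, and their running times are expectations.

### 2.1. Method motivation

Let $z,y,u,v$ be independent standard normal variables, and set
$$X_1=z,\qquad X_2=z+\varepsilon y,\qquad X_3=y+u,\qquad X_4=y+u+\varepsilon v .$$
The groups $\{1,2\}$ and $\{3,4\}$ have canonical correlation $1/\sqrt2$ for every $\varepsilon>0$. Yet each marginal correlation between the groups is $O(\varepsilon)$, and so is each partial correlation given the other two genes. Both standard networks therefore show two nearly disconnected communities.

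The interaction does survive in the product $-\Sigma_{23}\Omega_{23}=1$. We will see that random partition leads precisely to this product.

### 2.2. Review of canonical correlation statistics

Let $r_1,\ldots,r_{m(T)}$ be the canonical correlations between $X_T$ and $X_{T^c}$. Their three classical summaries are
$$V(T)=\sum_k r_k^2,\qquad I(T)=-\frac12\sum_k\log(1-r_k^2),\qquad H(T)=\sum_k\frac{r_k^2}{1-r_k^2}.$$
These are Pillai's trace, Wilks' statistic on a logarithmic scale, and the Hotelling–Lawley trace. All three are zero when $T$ is empty or equals $G$. They satisfy
$$V\le 2I\le H,\qquad V\le m .$$
For normal data, $I(T)$ is the mutual information $I(X_T;X_{T^c})$. A subscript, as in $V_\Gamma$, indicates a covariance matrix other than $\Sigma$. All three statistics depend only on covariances, so normality is needed only in Section 3.3.

### 2.3. Constructing an edge weight matrix by repeated random partition

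Assign each gene to $T$ independently with probability $1/2$. We weight a pair by the average effect of separating it:
$$A_{ij}=E[H(T)\mid i,j\text{ separated}]-E[H(T)\mid i,j\text{ together}],\qquad i\ne j.$$

**Proposition 2.1.** *We have $A_{ij}=-\Sigma_{ij}\Omega_{ij}$, and $A(T)=H(T)$ for every $T$. The Laplacian of $A$ is $L=\Sigma\circ\Omega-\mathrm{Id}$, where $\circ$ is the entrywise product.*

The matrix $\Sigma\circ\Omega$ is the relative gain array of Bristol (1966). Its block sums are familiar in control theory [Manousiouthakis, Savage and Arkun (1986)], and $L\succeq0$ is due to Fiedler (1961).

This representation is exact, but it has two drawbacks. Its weights can be negative. Also, one nearly exact relation between two otherwise unrelated pathways can make $H$ exponentially larger than $I$. The next construction has nonnegative weights and is controlled by $I$.

### 2.4. Constructing a nonnegative edge weight matrix by adaptive partition

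Fix an ordering $\pi$ of the genes. Let $e_i$ be the standardized residual of gene $i$ after regression on the genes before it. Let $f_i$ be its standardized residual after regression on the genes after it. Define
$$W^\pi_{ij}=\tfrac12\{\operatorname{cor}(e_i,f_j)^2+\operatorname{cor}(e_j,f_i)^2\}\quad(i\neq j),\qquad W^\pi_{ii}=0 .$$
An *initial segment* consists of the first $k$ genes of $\pi$, for some $1\le k<p$.

**Proposition 2.2.** *For every ordering $\pi$, the row sums of $W^\pi$ are at most 1, and:*

(a) *$W^\pi(S)=V(S)$ for every initial segment $S$;*

(b) *$W^\pi(T)\le18\,I(T)$ for every $T\subseteq G$;*

(c) *$\sum_{i<j}W^\pi_{ij}(x_i-x_j)^2\le x^\top Lx$ for every $x\in\mathbb R^p$.*

Thus the CCAs along one ordering give a lower bound on the dependence across *every* split. An ordering that contains no good split still tells us where not to look.

Let $c_0\in(0,1]$ be the absolute constant in (S3) below, and put
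$$a=37\sqrt{\log p}/c_0,\qquad \beta=4a\log_2p,\qquad J=\lceil\log_2(4\beta p)\rceil .$$

*Summary of procedure.* Steps (i)–(iii) use a level $\phi\in(0,1]$.

*Step (i): Search for a split.* Given a group $U$ with covariance $\Gamma$, generate orderings of $U$, choosing each from the networks of the earlier ones by the rule in Section S3. Return the first initial segment $S$ with $V_\Gamma(S)\le a\phi\, m(S)$, where complements are taken in $U$. If the search ends without one, declare $U$ a module.

*Step (ii): Recursion with conditioning.* Start from $(G,\Sigma)$. When $U$ is split, apply Step (i) to $S$ with covariance $\Gamma_{SS}$, and to $U\setminus S$ with its conditional covariance given $S$. Call the final partition $\mathcal Q_\phi$.

*Step (iii): Block weights.* Put $(W_\phi)_{ij}=\phi/|Q|$ if $i\ne j$ lie in the same module $Q\in\mathcal Q_\phi$, and 0 otherwise.

*Step (iv): Aggregation.* Define
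$$\bar W=\frac1{J+1}\Bigl(W^{\rm tree}+\sum_{j=1}^JW_{2^{-j}}\Bigr).$$

Two remarks explain the construction.

1. The conditional sets are chosen by the procedure. The modules are ordered, and each is analyzed given all the earlier ones.
2. The matrix $W^{\rm tree}$ handles very weak splits. It is a nonnegative weighted tree with $I(T)/(p-1)\le W^{\rm tree}(T)\le I(T)$ for all $T$. Such a tree can be computed in polynomial time for any nonnegative symmetric submodular function vanishing on the empty set [Devanur et al. (2013), Theorem 1.2].

## 3. Results

### 3.1. Accuracy of the network

**Theorem 3.1.** *For every positive definite $\Sigma$, the nonnegative matrix $\bar W$ is computed in time polynomial in $p$ and satisfies*
$$\frac{V(T)^2}{C\,p\log^{5/2}p}\ \le\ \bar W(T)\ \le\ I(T)\qquad\text{for all }T\subseteq G .$$

Every nearly independent split is therefore a light cut of $\bar W$. Conversely, any light cut, whichever community detection method produced it, has a small Pillai trace. The square cannot be avoided at any scale, even with unlimited computation.

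**Proposition 3.2.** *Let $k\le p/2$ divide $p$. There is a $\Sigma$ with the following property. For every nonnegative symmetric $W$ satisfying $W(\cdot)\le I(\cdot)$, some $T$ has*
$$k/4\le V(T)\le k,\qquad W(T)\le 32\log(1+p)\,V(T)^2/p .$$

### 3.2. Identifying splits and modules

Spectral partitioning of the random partition network obeys the classical Cheeger bounds, although its weights may be negative.

**Theorem 3.3.** *Let $\lambda$ be the minimum of $x^\top Lx$ over unit vectors $x\perp\mathbf 1$, and order the genes by a minimizer. Then*
$$\frac\lambda2\le\min_{\emptyset\ne T\ne G}\frac{H(T)}{m(T)},$$
*and some initial segment $S$ has $V(S)/m(S)\le\sqrt{2\lambda}$.*

Adaptive partition replaces $H$ by $I$ and removes the square root.

**Theorem 3.4.** *Step (i) takes time polynomial in $p$ and $\log(1/\phi)$. If it declares $U$ a module, then $I_\Gamma(T)\ge\phi\,m(T)$ for every $T\subseteq U$.*

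Suppose no split is exactly independent; such a split could be read from the zeros of $\Sigma$. Run Step (i) on $G$ with $\phi=1,\frac12,\frac14,\ldots$ until a declaration occurs. The last split returned then satisfies
$$\frac{V(S)}{m(S)}\le C\sqrt{\log p}\ \min_{\emptyset\ne T\ne G}\frac{I(T)}{m(T)}. \tag{3.1}$$

This matches the factor of Arora, Rao and Vazirani (2009), and it contains their problem as a limiting case. Indeed, take $\Sigma_{ii}=1$ and $\Sigma_{ij}=t\sqrt{B_{ij}}$ for a weighted graph $B$. Both $V(T)/t^2$ and $2I(T)/t^2$ tend to $B(T)$ as $t\to0$. A recent preprint reports that the underlying relaxation loses nearly $\sqrt{\log p}$ already on graphs [OpenAI (2026)].

For a partition $\mathcal Q$, let
$$D_{\mathcal Q}(T)=\sum_{Q\in\mathcal Q}\min(|Q\cap T|,|Q\setminus T|).$$
This is the number of genes that must change sides to make $T$ a union of modules.

**Theorem 3.5.** *For every $\Sigma$ and $\phi\in(0,1]$, the partition $\mathcal Q=\mathcal Q_\phi$ satisfies*
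$$I(T)\ge\phi\,D_{\mathcal Q}(T),\qquad V(T)\le D_{\mathcal Q}(T)+\beta\phi p\qquad\text{for all }T\subseteq G .$$

Thus every nearly independent split approximately follows the modules, and every split that follows them has a small Pillai trace.

### 3.3. Recovery of modules from expression data

For a partition $\mathcal P$, let $\Sigma_{\mathcal P}$ be obtained from $\Sigma$ by setting the entries between different blocks to zero. Write $\mathrm{KL}(\Sigma\|\Gamma)$ for the Kullback–Leibler divergence of $N(0,\Sigma)$ from $N(0,\Gamma)$. For $\gamma\in(0,1]$ and $\eta\ge0$, let $\mathcal M(\gamma,\eta)$ consist of the pairs $(\Sigma,\mathcal P)$ with two properties.

1. *Cohesion:* for every $P\in\mathcal P$ and $S\subseteq P$, the Pillai trace between $X_S$ and $X_{P\setminus S}$ is at least $\gamma\min(|S|,|P\setminus S|)$.
2. *Limited leakage:* $\mathrm{KL}(\Sigma\|\Sigma_{\mathcal P})\le\eta p$.

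The number and sizes of the modules are arbitrary, and a noisy gene is a module of size one. Let $\operatorname{err}(\mathcal P,\mathcal Q)$ be the smallest fraction of genes whose deletion makes the two partitions equal. We observe $n$ independent vectors $X^{(t)}\sim N(0,\Sigma)$ and form $\hat\Sigma=n^{-1}\sum_tX^{(t)}X^{(t)\top}$.

**Theorem 3.6.** (a) *Let $(\Sigma,\mathcal P)\in\mathcal M(\gamma,\eta)$, $n\ge2p$ and $\delta=\eta+p/n$. The partition $\hat{\mathcal Q}_\phi$ computed from $\hat\Sigma$ satisfies*
$$E\operatorname{err}(\mathcal P,\hat{\mathcal Q}_\phi)\le\frac{4\delta}\phi+\frac{8\beta\phi+128\delta}\gamma .$$
*If $\delta\le\gamma$ and $\phi=\sqrt{\gamma\delta/\beta}$, the bound is at most $C(\log p)^{3/4}\sqrt{\delta/\gamma}$.*

(b) *If 16 divides $p$ and $n\le p/16$, every estimator $\hat{\mathcal Q}$ has*
$$\sup_{\mathcal M(1/5,\,0)}E\operatorname{err}(\mathcal P,\hat{\mathcal Q})\ge1/4 .$$

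For fixed $\gamma\le1/5$ and $\eta=o(\log^{-3/2}p)$, consistent recovery therefore needs at least order $p$ experiments. It is achieved in polynomial time once $n/(p\log^{3/2}p)\to\infty$. Any tuning parameter with $\delta\ll\phi\ll\gamma/\beta$ gives consistency.

## 4. Discussion

Group interactions can be aggregated into edge weights for every covariance matrix, and we have determined the unavoidable loss up to logarithms. This supports the strategy of Wang et al. (2015), although the results concern new weight matrices and not their sparse CCA matrix.

There are three limitations. First, the adaptive search uses the ellipsoid method and is not meant as a practical implementation. The network of Section 2.3, by contrast, needs only one matrix inversion. Second, Theorem 3.6(b) shows that $p\gg n$ requires further assumptions, such as small modules.

Third, the two sides of Theorem 3.1 use different statistics. If $\kappa$ is the condition number of the correlation matrix, Wielandt's inequality gives $(1-r_k^2)^{-1}\le\kappa$, and hence $2I\le(1+\log\kappa)V$. Statements involving a single statistic therefore follow at a logarithmic cost in $\kappa$. Whether (3.1) holds with the same statistic on both sides and no dependence on $\kappa$ remains open.

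## Supplementary information

We identify the genes with the columns of an invertible matrix $R$ such that $R^\top R=\Sigma$. Let $P_T$ be the orthogonal projection onto the span of the columns in $T$. Canonical correlations are cosines of principal angles, so
$$V(T)=\operatorname{tr}(P_TP_{T^c})=\|P_TP_{T^c}\|_F^2,\qquad I(T)=\frac12\log\frac{\det\Sigma_{TT}\det\Sigma_{T^cT^c}}{\det\Sigma}. \tag{S1}$$
Moving one gene across a split adds a rank-one projection to one of $P_T,P_{T^c}$ and decreases the other. Hence
$$V(T)\le V(T')+|T\triangle T'|. \tag{S2}$$

### S1. Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* The rows of $\Sigma\circ\Omega$ sum to 1, so $L\mathbf 1=0$. The matrix $(\Omega_{TT})^{-1}$ is the conditional covariance of $X_T$ given $X_{T^c}$. The eigenvalues of $\Sigma_{TT}\Omega_{TT}$ are therefore $(1-r_k^2)^{-1}$, padded with ones. Thus
$$H(T)=\operatorname{tr}(\Sigma_{TT}\Omega_{TT})-|T|=\mathbf 1_T^\top L\mathbf 1_T=-\sum_{i\in T,\,j\notin T}L_{ij}.$$

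With $\sigma=2\mathbf 1_T-\mathbf 1$, we have $H(T)=\sigma^\top L\sigma/4$. For random $T$ and $i\ne j$, it follows that $E[\sigma_i\sigma_jH(T)]=L_{ij}/2$. The same expectation equals $-A_{ij}/2$ by definition. ∎

*Proof of Proposition 2.2.* The vectors $(e_i)$ and $(f_i)$ are the Gram–Schmidt bases for $\pi$ and its reverse. So the matrix with entries $\langle e_i,f_j\rangle^2$ is doubly stochastic, which bounds the row sums of $W^\pi$. In a doubly stochastic matrix, the blocks $T\times T^c$ and $T^c\times T$ have equal sums. Therefore
$$W^\pi(T)=\|E_T^\top F_{T^c}\|_F^2,$$
where $E_T$ has columns $(e_i)_{i\in T}$ and $F_{T^c}$ has columns $(f_j)_{j\notin T}$.

(a) For an initial segment $S$, the columns of $E_S$ and $F_{S^c}$ are orthonormal bases of the spans of $S$ and $S^c$. Now apply (S1).

(b) Let $u_i$ be the residual of gene $i$ on all earlier genes. Let $\tilde u_i$ be its residual on the earlier genes *on its own side* of the split, and put $\tilde e_i=\tilde u_i/\|\tilde u_i\|$. The difference $\tilde u_i-u_i$ lies in the span of the earlier genes, so it is orthogonal to $u_i$. Hence $\langle e_i,\tilde e_i\rangle=\|u_i\|/\|\tilde u_i\|$. Moreover,
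$$\prod_i\|u_i\|^2=\det\Sigma,\qquad \prod_i\|\tilde u_i\|^2=\det\Sigma_{TT}\det\Sigma_{T^cT^c}.$$
It follows that $\prod_i\langle e_i,\tilde e_i\rangle=e^{-I(T)}$. Since $1-t\le-\log t$,
$$\sum_i\|e_i-\tilde e_i\|^2=2\sum_i(1-\langle e_i,\tilde e_i\rangle)\le2I(T).$$
The same bound holds for the vectors $\tilde f_i$ defined from the reverse order.

The columns of $\tilde E_T$ and $\tilde F_{T^c}$ are orthonormal bases of the spans of $T$ and $T^c$. Write
$$E_T^\top F_{T^c}=(E_T-\tilde E_T)^\top F_{T^c}+\tilde E_T^\top(F_{T^c}-\tilde F_{T^c})+\tilde E_T^\top\tilde F_{T^c}.$$
Taking Frobenius norms gives $\sqrt{W^\pi(T)}\le2\sqrt{2I(T)}+\sqrt{V(T)}\le3\sqrt{2I(T)}$.

(c) Let $M=R\operatorname{diag}(x)R^{-1}$, so that $\|M\|_F^2=x^\top(\Sigma\circ\Omega)x$. Every gene is an eigenvector of $M$. Thus $M$ is triangular, with diagonal $x$, in each of the two Gram–Schmidt bases.

Put $M_e=\sum_ix_ie_ie_i^\top$ and $M_f=\sum_ix_if_if_i^\top$. Then $M-M_e$ and $M-M_f$ are strictly triangular in their respective bases, and each has squared norm $\|M\|_F^2-\|x\|^2=x^\top Lx$. Their symmetric parts therefore have squared norm $x^\top Lx/2$.

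The symmetric matrix $M_e-M_f$ is the difference of these symmetric parts, so $\|M_e-M_f\|_F^2\le2x^\top Lx$. Finally, as in Hoffman and Wielandt (1953),
$$\|M_e-M_f\|_F^2=\sum_{i,j}(x_i-x_j)^2\langle e_i,f_j\rangle^2=2\sum_{i<j}W^\pi_{ij}(x_i-x_j)^2 .\qquad∎$$

### S2. Proof of Theorem 3.3

The test vector $\mathbf 1_T-(|T|/p)\mathbf 1$ gives
$$\lambda\le \frac{pH(T)}{|T||T^c|}\le\frac{2H(T)}{m(T)}.$$

For the second claim we use the sweep form of Cheeger's inequality [Alon (1986); Mihail (1989)]. Let $W$ be nonnegative and symmetric with row sums at most 1, and let $x\perp\mathbf 1$ be a unit vector. Then some initial segment $S$ of the order of $x$ satisfies
$$W(S)\le m(S)\Bigl\{2\sum_{i<j}W_{ij}(x_i-x_j)^2\Bigr\}^{1/2}.$$
Apply this to $W^\pi$, where $\pi$ is the order of the minimizer, and use Proposition 2.2(a) and (c). ∎

### S3. The search rule and the proof of Theorem 3.4

Let $q=|U|$. A single gene is declared a module. If $q=2$, we test the only split; when it fails the test, $I_\Gamma\ge V_\Gamma/2>\phi$. Assume now that $q\ge3$.

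Let $K$ be the convex set of symmetric arrays $d$ with zero diagonal that satisfy all triangle inequalities and
$$\sum_{i<j}d_{ij}=q,\qquad \sum_{i,j}u_iu_jd_{ij}\le0\quad\text{for all }u\perp\mathbf 1 .$$
These are the normalized semimetrics of negative type. We regard $d$ as the vector $(d_{ij})_{i<j}$ and write $\langle W,d\rangle=\sum_{i<j}W_{ij}d_{ij}$.

We use the theorem of Arora, Rao and Vazirani (2009) in its line embedding form [see Feige, Hajiaghayi and Lee (2008)]. For each $d\in K$, one can find in randomized polynomial time a vector $x$ with
$$|x_i-x_j|\le d_{ij}\ \text{ for all }i,j,\qquad \sum_{i<j}|x_i-x_j|\ge\frac{c_0\,q}{\sqrt{\log q}}. \tag{S3}$$
Both properties can be checked, so the computation is repeated until they hold.

Let $d^0_{ij}=2/(q-1)$ for $i\ne j$. Within the hyperplane $\sum_{i<j}d_{ij}=q$, the set $K$ lies in the ball of radius $2q$ about $d^0$. It also contains the ball $B_0$ of radius $1/q$ about $d^0$. Indeed, at $d^0$ the triangle inequalities and the constraints with $\|u\|=1$ all have slack $2/(q-1)$. A perturbation of norm $1/q$ changes them by at most $\sqrt3/q$ and $\sqrt2/q$, respectively.

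*The rule.* Run the central-cut ellipsoid method in this hyperplane, starting from the larger ball. At a center $d$, proceed as follows.

- If $d\notin K$, cut in the direction of a violated constraint.
- If $d\in K$, compute $x$ as in (S3), and let $\pi$ be its order. If an initial segment $S$ has $V_\Gamma(S)\le a\phi\,m(S)$, return it. Otherwise keep the half-space $\{d':\langle W^\pi,d'\rangle\le\langle W^\pi,d\rangle\}$, with $W^\pi$ computed from $\Gamma$.

Declare $U$ a module when the volume falls below that of a ball of radius $\phi/q^2$. Do the same if a cutting functional $\langle W^\pi,\cdot\rangle$ is constant on the hyperplane.

In dimension $N$, each cut multiplies the volume by at most $e^{-1/(2N+2)}$ [Grötschel, Lovász and Schrijver (1988)]. So there are $O(q^4\log(q/\phi))$ rounds.

*Correctness.* Suppose a round with $d\in K$ returns nothing. Let $S_k$ be the initial segments, and let $g_k\ge0$ be the successive gaps of the sorted vector $x$. By (S3) and Proposition 2.2(a),
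$$\langle W^\pi,d\rangle\ge\sum_kg_kV_\Gamma(S_k)\ge\frac{a\phi}q\sum_kg_k\,k(q-k)=\frac{a\phi}q\sum_{i<j}|x_i-x_j|\ge37\phi. \tag{S4}$$

Now suppose some $T$ has $I_\Gamma(T)<\phi\,m(T)$. Let $d^T\in K$ equal $q/(|T||T^c|)$ on pairs separated by $T$, and 0 elsewhere. Since $m(T)\le2|T||T^c|/q$, Proposition 2.2(b) gives $\langle W^\pi,d^T\rangle<36\phi$ for *every* $\pi$. Also $\langle W^\pi,\cdot\rangle\le q$ on $K$. Hence $\langle W^\pi,\cdot\rangle<37\phi$ on the ball
$$B=(1-\phi/q)\,d^T+(\phi/q)B_0\subseteq K,$$
whose radius is $\phi/q^2$. By (S4), no cutting functional is constant and no cut removes a point of $B$. The search therefore cannot declare $U$ a module. ∎

### S4. Two inequalities for recursive splitting

Let $\Gamma$ be a covariance matrix on a disjoint union $U=S\cup S'$. As in Step (ii), put
$$\Gamma_1=\Gamma_{SS},\qquad \Gamma_2=\Gamma_{S'S'}-\Gamma_{S'S}\Gamma_{SS}^{-1}\Gamma_{SS'} .$$

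**Lemma S1.** *For every $T\subseteq U$,*
$$0\le I_\Gamma(T)-I_{\Gamma_1}(T\cap S)-I_{\Gamma_2}(T\cap S')\le2I_\Gamma(S).$$

*Proof.* Take $X\sim N(0,\Gamma)$. Let $Y,Y',Z,Z'$ be its restrictions to $S\cap T$, $S'\cap T$, $S\setminus T$ and $S'\setminus T$. The chain rule gives
$$I(Y,Y';Z,Z')=I(Y;Z)+I(Y';Z'\mid Y,Z)+I(Y;Z'\mid Z)+I(Y';Z\mid Y).$$
The first two terms on the right are the ones subtracted in the lemma. Each of the last two lies between 0 and $I(Y,Z;Y',Z')=I_\Gamma(S)$. ∎

The upper bound in Lemma S1 is not enough for us, because a split with small $V$ can have arbitrarily large $I$. The next lemma removes the large canonical correlations by a perturbation of low rank.

**Lemma S2.** *Split $G$ recursively, passing $\Gamma_1$ and $\Gamma_2$ to the two parts at each split. Let $v$ be the sum of $V_\Gamma(S)$ over all splits made. Then $V(T)\le4v$ for every union $T$ of final groups.*

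*Proof.* Write $v=v_{\rm lo}+v_{\rm hi}$. Here $v_{\rm lo}$ collects the squared canonical correlations that are at most $1/2$, and $v_{\rm hi}$ collects the others. Let $k$ be the number of the latter, so that $k\le2v_{\rm hi}$.

Working upward from the final groups, we attach two invertible matrices $R_U$ and $\tilde R_U$ to each group $U$. The first will satisfy $R_U^\top R_U=\Gamma$, the covariance passed to $U$. For a final group, take any such $R_U$ and set $\tilde R_U=R_U$.

If $U$ is split into $S$ and $S'$, let $N=R_S^{-\top}\Gamma_{SS'}R_{S'}^{-1}$. Obtain $\tilde N$ from $N$ by setting its singular values larger than 1 to zero. Define
$$R_U=\begin{pmatrix}\mathrm{Id}&N\\0&\mathrm{Id}\end{pmatrix}\begin{pmatrix}R_S&0\\0&R_{S'}\end{pmatrix},\qquad \tilde R_U=\begin{pmatrix}\mathrm{Id}&\tilde N\\0&\mathrm{Id}\end{pmatrix}\begin{pmatrix}\tilde R_S&0\\0&\tilde R_{S'}\end{pmatrix}.$$
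Multiplication confirms that $R_U^\top R_U=\Gamma$.

The two blocks of columns of $R_U$ span $\{(y,0)\}$ and $\{(Nz,z)\}$. So a singular value $s$ of $N$ corresponds to the squared canonical correlation $r^2=s^2/(1+s^2)$. In particular, $s>1$ exactly when $r^2>1/2$. Furthermore,
$$\operatorname{rank}(R_U-\tilde R_U)\le\operatorname{rank}(N-\tilde N)+\operatorname{rank}(R_S-\tilde R_S)+\operatorname{rank}(R_{S'}-\tilde R_{S'}).$$
By induction, $\operatorname{rank}(R_G-\tilde R_G)\le k$.

Under $\tilde\Gamma=\tilde R_U^\top\tilde R_U$, the marginal covariance of $S$ is $\tilde R_S^\top\tilde R_S$. The conditional covariance of $S'$ is $\tilde R_{S'}^\top\tilde R_{S'}$. The canonical correlations of the split are determined by $\tilde N$ alone, so
$$I_{\tilde\Gamma}(S)=-\frac12\sum_{r^2\le1/2}\log(1-r^2)\le\sum_{r^2\le1/2}r^2 .$$
Put $\tilde\Sigma=\tilde R_G^\top\tilde R_G$ and apply the upper bound of Lemma S1 at every split. Since $T$ cuts no final group,
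$$V_{\tilde\Sigma}(T)\le2I_{\tilde\Sigma}(T)\le4v_{\rm lo}.$$

It remains to compare $\Sigma$ with $\tilde\Sigma$. Among vectors supported on $T$, the maps $R_G$ and $\tilde R_G$ agree on a subspace of codimension at most $k$. Hence $P_T\preceq\tilde P_T+\Pi$ for an orthogonal projection $\Pi$ of rank at most $k$. The same holds for $T^c$. Using these two bounds in turn,
$$V(T)=\operatorname{tr}(P_TP_{T^c})\le\operatorname{tr}(\tilde P_TP_{T^c})+k\le V_{\tilde\Sigma}(T)+2k\le4v .\qquad∎$$

### S5. Proofs of Theorems 3.5 and 3.1 and Proposition 3.2

*Proof of Theorem 3.5.* Let $\Gamma_Q$ be the covariance passed to the module $Q$. Iterating the lower bound of Lemma S1 and applying Theorem 3.4 gives
$$I(T)\ge\sum_QI_{\Gamma_Q}(T\cap Q)\ge\phi D_{\mathcal Q}(T).$$

A gene lies on the smaller side of at most $\log_2p$ splits. So the sum $v$ in Lemma S2 is at most $a\phi p\log_2p$. Every union $T'$ of modules therefore has $V(T')\le\beta\phi p$. Choose $T'$ with $|T\triangle T'|=D_{\mathcal Q}(T)$ and apply (S2). ∎

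*Proof of Theorem 3.1.* Each level uses fewer than $2p$ calls of Step (i), which gives the running time. By construction,
$$W_\phi(T)=\phi\sum_{Q\in\mathcal Q_\phi}\frac{|Q\cap T|\,|Q\setminus T|}{|Q|}.$$
This lies between $\phi D_{\mathcal Q_\phi}(T)/2$ and $\phi D_{\mathcal Q_\phi}(T)$. By Theorem 3.5, $W_\phi(T)\le I(T)$. Hence $\bar W(T)\le I(T)$.

For the lower bound, write $v=V(T)$. If $v\le1$, then $W^{\rm tree}(T)\ge v/(2p)\ge v^2/(2p)$. If $1<v\le p/2$, some $\phi=2^{-j}$ with $1\le j\le J$ satisfies
$$\frac v{4\beta p}<\phi\le\frac v{2\beta p}.$$
Theorem 3.5 then gives $D_{\mathcal Q_\phi}(T)\ge v/2$, so $W_\phi(T)\ge v^2/(16\beta p)$.

In both cases $\bar W(T)\ge v^2/\{16\beta(J+1)p\}$. Finally, $\beta(J+1)\le C\log^{5/2}p$. ∎

*Proof of Proposition 3.2.* Take $k$ independent blocks of size $b=p/k$. Within a block let $X_i=Z+\xi_i$, where $Z$ and the $\xi_i$ are independent standard normal variables.

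The two sides of a split block are independent given $Z$. Their mutual information is thus at most the information between the block and $Z$, which is $\frac12\log(1+b)$. A uniformly random split cuts half of the total edge weight on average. So $W(\cdot)\le I(\cdot)$ forces
$$\sum_{i<j}W_{ij}\le k\log(1+b).$$

Now let $T$ contain one uniformly chosen gene from each block. That gene has variance 2, and its conditional variance given the rest of its block is $1+1/b$. Hence $V(T)=k(b-1)/(2b)\in[k/4,k]$. On the other hand,
$$E\,W(T)\le\frac2b\sum_{i<j}W_{ij}\le\frac{2k^2\log(1+b)}p .$$
Some $T$ has weight at most this expectation. ∎

### S6. Proof of Theorem 3.6(a)

We first show that, for positive definite $\Gamma,\Gamma'$ and every $T$,
$$V_\Gamma(T)\le2V_{\Gamma'}(T)+32\,\mathrm{KL}(\Gamma'\|\Gamma). \tag{S5}$$
Let $M=(\Gamma^{-1/2}\Gamma'\Gamma^{-1/2})^{1/2}$, with eigenvalues $s_j$. Represent $\Gamma$ by the columns of $\Gamma^{1/2}$, and $\Gamma'$ by those of $M\Gamma^{1/2}$. Then
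$$\|M-\mathrm{Id}\|_F^2=\sum_j(s_j-1)^2\le\sum_j(s_j^2-1-2\log s_j)=2\,\mathrm{KL}(\Gamma'\|\Gamma).$$

Let $P$ and $P'$ be the projections onto a subspace and onto its image under $M$. They have equal ranks, and $(\mathrm{Id}-P')MP=0$. Therefore
$$\|P-P'\|_F^2=2\|(\mathrm{Id}-P')(\mathrm{Id}-M)P\|_F^2\le4\,\mathrm{KL}(\Gamma'\|\Gamma).$$
By (S1), $\sqrt{V_\Gamma(T)}\le\sqrt{V_{\Gamma'}(T)}+4\sqrt{\mathrm{KL}(\Gamma'\|\Gamma)}$. This gives (S5).

Next put $\Delta=\mathrm{KL}(\hat\Sigma\|\Sigma_{\mathcal P})$. By Bartlett's decomposition, $\det\hat\Sigma/\det\Sigma$ is distributed as $\prod_{j=0}^{p-1}(\chi^2_{n-j}/n)$. Since $E\log\chi^2_k\ge\log k-2/k$, we obtain
$$E\Delta=\mathrm{KL}(\Sigma\|\Sigma_{\mathcal P})+\frac12E\log\frac{\det\Sigma}{\det\hat\Sigma}\le\eta p+\frac12\sum_{j=0}^{p-1}\frac{j+2}{n-j}\le\delta p. \tag{S6}$$
The last step uses $n\ge2p$ and $p\ge3$.

Write $\mathcal Q=\hat{\mathcal Q}_\phi$, and define
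$$e(\mathcal Q,\mathcal P)=\sum_{Q\in\mathcal Q}\Bigl(|Q|-\max_{P\in\mathcal P}|Q\cap P|\Bigr).$$
Choose one largest intersection in each block of each partition, and keep the intersections chosen by both of their blocks. The partitions agree on the genes kept. Hence
$$p\operatorname{err}(\mathcal P,\mathcal Q)\le e(\mathcal Q,\mathcal P)+e(\mathcal P,\mathcal Q).$$

Let $T$ be a uniformly random union of blocks of $\mathcal P$. Then
$$E_TD_{\mathcal Q}(T)\ge\sum_Q\frac{E_T\bigl(|Q\cap T||Q\setminus T|\bigr)}{|Q|}=\sum_Q\frac{|Q|^2-\sum_P|Q\cap P|^2}{4|Q|}\ge\frac{e(\mathcal Q,\mathcal P)}4. \tag{S7}$$
Mutual information is the least divergence from a product law, so $I_{\hat\Sigma}(T)\le\Delta$ for each such $T$. Theorem 3.5 and (S7) now give $e(\mathcal Q,\mathcal P)\le4\Delta/\phi$.

If instead $T$ is a union of blocks of $\mathcal Q$, then cohesion, (S5) and Theorem 3.5 give
$$\gamma D_{\mathcal P}(T)\le V_{\Sigma_{\mathcal P}}(T)\le2\beta\phi p+32\Delta .$$
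Applying (S7) with the partitions exchanged yields $e(\mathcal P,\mathcal Q)\le(8\beta\phi p+128\Delta)/\gamma$. Add the two bounds and use (S6). ∎

### S7. Proof of Theorem 3.6(b)

Write $p=16q$, and divide the genes into sets $G_1,\ldots,G_4$ of size $4q$. Consider the partitions
$$\mathcal P=\{G_1\cup G_2,\ G_3\cup G_4\},\qquad \mathcal P'=\{G_1\cup G_3,\ G_2\cup G_4\}.$$
They satisfy $\operatorname{err}(\mathcal P,\mathcal P')=1/2$.

For each partition we define a prior on $\Sigma$. Draw independent $4q\times q$ standard Gaussian matrices $\Lambda_k$ and $M_k$, and set
$$X_{G_k}=\Lambda_kZ_k+\varepsilon M_kY_{(k)}+\varepsilon'\xi_k .$$
The latent vectors are standard normal. The vector $Y_{(k)}\in\mathbb R^q$ is shared by the two sets in the same module, and the latent vectors are otherwise independent. Different modules are thus exactly independent.

*Cohesion.* First let $\varepsilon'=0$. Take a subset $S$ of a module, with $t_1$ and $t_2$ genes from its two sets. The nonzero loadings are independent and continuous. Almost surely, the rank of the loading matrix of $S$ is therefore the size of a maximum matching in its support. By König's theorem this is
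$$\min\{t_1+t_2,\ t_1+2q,\ t_2+2q,\ 3q\}.$$

Assume without loss of generality that $|S|\le4q$ and $t_1\ge t_2$. Then $S$ has rank at least $\min(|S|,2q)$. Its complement in the module has rank $\min(6q-t_1,3q)$, and the whole module has rank $3q$.

If $t_1\le3q$, the spans of $S$ and its complement meet in dimension at least $|S|/2$. Otherwise they meet in dimension at least $q\ge|S|/4$.

As $\varepsilon'\to0$, at least that many canonical correlations tend to 1. For each $\varepsilon$ we can therefore choose $\varepsilon'\in(0,\varepsilon]$ so that both priors give probability at least $1-\varepsilon$ to $\mathcal M(1/5,0)$.

*Indistinguishability.* Let $\mathbf Z_k$ be the $n\times q$ matrix of the $n$ draws of $Z_k$. Under either prior, the data matrix equals $(\mathbf Z_k\Lambda_k^\top)_{k\le4}$ plus an independent term that tends to 0 in probability as $\varepsilon\to0$.

Since $n\le q$, each $\mathbf Z_k$ has full row rank almost surely. The leading term therefore has a density on $\mathbb R^{n\times p}$, and this density is the same under both priors. Translation is continuous in $L^1$, so the total variation distance $\tau$ between the two laws of the data tends to 0.

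The function $\operatorname{err}$ satisfies the triangle inequality. Hence the two Bayes risks of any estimator sum to at least $(1-\tau)/2$. Its worst risk over $\mathcal M(1/5,0)$ is then at least $(1-\tau)/4-\varepsilon$. Let $\varepsilon\to0$. ∎
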